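\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wt}{\widetilde}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Globally Pooled Gabor Coefficients\\ Characterize Every Integrable Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid scattering transform of Perlmutter, He, Iwen, and Hirn summarizes a signal by the $L^p$ norms of its responses to Gabor filters. They proved that these measurements characterize collision-free spike trains. We show that sparsity is unnecessary. The $L^p$ norms of the responses to real Gaussian Gabor filters determine every real finite measure, up to translation, reflection, and sign, if and only if $p$ is not an even integer. In particular, one rectified Gabor layer with global average pooling loses nothing beyond these symmetries. With max pooling, a single random complex Gabor filter almost surely separates any two given inequivalent integrable signals. We also show that the complex Gaussian measurements characterize all compactly supported signals and images when $p\neq2$, and that a two-layer wavelet--Gabor transform characterizes its input.
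\end{abstract}

\section{Introduction}\label{sec: intro}

Convolutional networks often obtain translation invariance by global pooling, which replaces each filtered and rectified copy of the input with its average or its maximum. Mallat's scattering transform \cite{mallat} models such networks with fixed wavelet filters, and its invariance and stability are well understood. It is less clear how much of a signal survives once every position has been discarded, and which filters keep this loss small.

Perlmutter, He, Iwen, and Hirn \cite{hybrid} (see also \cite{poisson}) proposed following a wavelet layer with a layer of Gabor filters
\[
g_{s,\xi}(t)=w(t/s)e^{i\xi t},\qquad s>0,\ \xi\in\R,
\]
whose scale and frequency vary independently. They asked how well the numbers $\|g_{s,\xi}\star x\|_p$ characterize a signal, and their answer rests on sparsity. For $w=1_{[0,1]}$, they recover a finite sum of Dirac masses whose pairwise distances are all distinct, outside of one exceptional family. The role of their first layer is to produce such a sum.

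This paper answers the question without sparsity. Unless we say otherwise, $w(t)=e^{-t^2/2}$, which is the other window displayed in \cite{hybrid}. Our signals will mostly be finite measures, a class containing all integrable functions and all finite spike trains. We set $\widehat x(\omega)=\int e^{-i\omega t}dx(t)$, and we write $x\sim\wt x$ if
\[
\wt x(t)=c\,x(t-b)\quad\text{or}\quad \wt x(t)=c\,\overline{x(b-t)}
\]
for some $b$ and some $|c|=1$. For real signals, this is equivalence up to translation, reflection, and global sign.

Our main result concerns the real Gabor filters
\[
h_{s,\xi,\varphi}(t)=w(t/s)\cos(\xi t+\varphi).
\]

\begin{thm}\label{thm: average}
Assume that $1\leq p<\infty$ is not an even integer, and let $x,\wt x$ be real finite measures on $\R$. If
\[
\|h_{s,\xi,\varphi}\star x\|_p=\|h_{s,\xi,\varphi}\star\wt x\|_p\quad\text{for all }s,\xi,\varphi,
\]
then $x\sim\wt x$. For every even integer $p$, this fails already for Schwartz functions.
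\end{thm}

Since $h_{s,\xi,\varphi+\pi}=-h_{s,\xi,\varphi}$, the case $p=1$ shows that $x$ is characterized by the numbers $\int\max(h_{s,\xi,\varphi}\star x,0)\,dt$. These are the outputs of one convolutional layer, a rectifier, and global average pooling.

The closest earlier result is due to Kanter \cite{kanter}: for non-even $p$, a real function in $L^p$ is determined up to translation and sign by the norms of \emph{all} linear combinations of its translates. Plotkin \cite{plotkin} and Hardin and Pitt \cite{hardin} proved versions on groups. These theorems start from a linear isometry. Equality of norms does not pass from individual filters to their linear combinations, so no such isometry is available for our three-parameter family.

For max pooling, we can say more. A \emph{peak value} of a smooth function $f$ will mean a number $|f(t)|>0$ such that $|f|'(t)=0$. This includes the height of every positive local maximum of $|f|$.

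\begin{thm}\label{thm: max}
Let $x\not\sim\wt x$ be tempered distributions on $\R$. Then for almost every $(s,\xi)$, the functions $g_{s,\xi}\star x$ and $g_{s,\xi}\star\wt x$ have no peak value in common. In particular, if each signal is a finite measure, belongs to $L^q$ for some $1\leq q<\infty$, or is periodic, then
\[
\|g_{s,\xi}\star x\|_\infty\neq\|g_{s,\xi}\star\wt x\|_\infty\quad\text{for almost every }(s,\xi).
\]
\end{thm}

Thus an arbitrarily small patch of scales and frequencies characterizes the signal. We next return to the exact measurements of \cite{hybrid}, with both windows. When $p=2$ these depend only on $|\widehat x|$, so this exponent must be excluded.

\begin{thm}\label{thm: modulus}
Let $1\leq p<\infty$, $p\neq2$, and assume one of the following.
\begin{itemize}
\item[(a)] The window is Gaussian, and $x,\wt x$ are finite complex measures with real-analytic Fourier transforms, for instance compactly supported ones.
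\item[(b)] The window is $1_{[0,1]}$, and $x,\wt x$ are real, integrable, and compactly supported. Neither changes sign near the leftmost or the rightmost point of its support.
\end{itemize}
If $\|g_{s,\xi}\star x\|_p=\|g_{s,\xi}\star\wt x\|_p$ for all $s,\xi$, then $x\sim\wt x$.
\end{thm}

Both parts cover all real compactly supported piecewise polynomials. They also cover the output of a compactly supported wavelet layer. This lets us characterize the input of the hybrid transform, provided that the max pooling between its two layers is omitted. We write $\psi_\ell(t)=2^{-\ell}\psi(2^{-\ell}t)$.

\begin{thm}\label{thm: hybrid}
Let $\psi\in C_c^\infty(\R)$ be real, nonzero, and either even or odd. Let $1\leq p<\infty$, $p\neq2$, and let $w$ be either window. Suppose that $y,\wt y$ are real, integrable, and compactly supported, and that for infinitely many integers $\ell\geq0$,
\[
\big\|g_{s,\xi}\star|\psi_\ell\star y|\big\|_p=\big\|g_{s,\xi}\star|\psi_\ell\star\wt y|\big\|_p\quad\text{for all }s,\xi.
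\]
Then $y\sim\wt y$.
\end{thm}

Sparsity does help to reduce the number of filters.

\begin{thm}\label{thm: finite}
Let $\{x_\beta\}_{\beta\in\R^N}$ be finite measures such that $g_{s,\xi}\star x_\beta(t)$ is real analytic in $(\beta,s,\xi,t)$. Then for almost every choice of $2N+1$ pairs $(s_j,\xi_j)$, the numbers $\|g_{s_j,\xi_j}\star x_\beta\|_\infty$ separate all inequivalent members of the family.
\end{thm}

After translating the first knot to the origin, we see that $4k-1$ numbers suffice for all real trains of $k$ spikes. Likewise, $2(k-1)(n+2)+1$ suffice for all real compactly supported piecewise polynomials with $k$ knots and degree at most $n$. Similar counts are known for max filtering with unstructured generic templates and finite groups \cite{maxfilter}. Our last result treats images.

\begin{thm}\label{thm: images}
Let $x,\wt x$ be finite complex measures on $\R^d$. Suppose that $\|g\star x\|_p=\|g\star\wt x\|_p$ for every filter $g(t)=\exp(-\frac12t^{\mathsf T}\Sigma^{-1}t+i\xi\cdot t)$, with $\Sigma$ positive definite and $\xi\in\R^d$. If $p=\infty$, then $x\sim\wt x$. The same holds for $1\leq p<\infty$, $p\neq2$, if both measures have compact support.
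\end{thm}

The main idea is that Gaussian Gabor responses solve the heat equation. Because of this, the motion of a critical point can be read off from its critical value. We apply this to the modulus in Theorem \ref{thm: max} and to the phase in Theorem \ref{thm: average}. In the second case, the difficulty is to detect one critical point after integrating over the whole line.

We draw on several earlier ideas. Yuille and Poggio \cite{yuille} used the heat equation to recover signals from the positions of their zero crossings. Blumenthal's maximum modulus problem \cite{hayman} is a single-scale relative of Theorem \ref{thm: max}. The observation that a rectifier acts as a filter on the phase is due to Mallat, Zhang, and Rochette \cite{phase}. Theorem \ref{thm: finite} follows from Theorem \ref{thm: max} by the dimension count used in \cite{dym,maxfilter,amir}.

We do not prove stability estimates. We also leave open whether the analyticity assumption in Theorem \ref{thm: modulus}(a) can be dropped when $p$ is not even.

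\section{Critical Branches of the Heat Flow}\label{sec: branches}

This section collects the notation and lemmas used below. The lemmas are proved in Section \ref{sec: aux}.

For a nonzero tempered distribution $x$, let
\[
u(z,\sigma)=(2\pi\sigma)^{-1/2}\big\langle x(v),e^{-(z-v)^2/2\sigma}\big\rangle,\qquad z=t+i\eta,\quad\sigma>0.
\]
This function is jointly analytic, is entire in $z$, and satisfies $2u_\sigma=u''$, where primes on $u$ denote derivatives in $z$. For each $\sigma$, the function $u(\cdot,\sigma)$ determines $x$. Completing the square gives
\begin{equation}\label{eqn: heat}
g_{s,\xi}\star x(t)=\sqrt{2\pi\sigma}\,e^{-\sigma\xi^2/2}\,u(t+i\eta,\sigma),\qquad \sigma=s^2,\quad\eta=-s^2\xi.
\end{equation}
We may therefore use $(\eta,\sigma)$ in place of $(s,\xi)$. If $x$ is a finite measure, then $u$ tends to zero along horizontal lines, and $|u|^p$ is integrable on every horizontal strip of finite height. Objects associated with $\wt x$ will carry a tilde.

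Away from the zeros of $u$, write $\log u=\Lambda+i\Theta$. Both $\Lambda$ and $\Theta$ are harmonic in $(t,\eta)$, and
\[
u'/u=\Lambda_t-i\Lambda_\eta=\Theta_\eta+i\Theta_t.
\]
The heat equation becomes
\begin{equation}\label{eqn: logheat}
2\Lambda_\sigma=\Lambda_{tt}+\Lambda_t^2-\Lambda_\eta^2,\qquad 2\Theta_\sigma=\Theta_{tt}+2\Theta_t\Theta_\eta.
\end{equation}

Let $H$ be either $\Lambda$ or $\Theta$. A \emph{branch} of $H$ is a real-analytic graph $t=T(\eta,\sigma)$, over an open rectangle, on which $u\neq0$, $H_t=0$, and $H_{tt}\neq0$. Its \emph{height} is
\[
m(\eta,\sigma)=H(T(\eta,\sigma),\eta,\sigma),
\]
where we use a continuous choice of argument if $H=\Theta$. By the implicit function theorem, countably many branches cover all points where $u\neq0$, $H_t=0$, and $H_{tt}\neq0$.

\begin{lem}\label{lem: motion}
Given a branch, set $a=2m_\sigma+m_\eta^2$ if $H=\Lambda$, and $a=2m_\sigma$ if $H=\Theta$. Then $a\neq0$ and
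\begin{equation}\label{eqn: motion}
m_{\eta\eta}=-a\,(1+T_\eta^2).
\end{equation}
In particular, $m_{\eta\eta}$ never vanishes, and $m$ determines $T_\eta^2$.
\end{lem}

It follows that the height of one branch determines the whole signal.

\begin{lem}\label{lem: rigid}
(a) If a branch of $\Lambda$ and a branch of $\wt\Lambda$ have equal heights on a set of positive measure, then $x\sim\wt x$.

(b) Let $x,\wt x$ be finite measures. If a branch of $\Theta$ and a branch of $\wt\Theta$ have heights that agree modulo $\pi$ on a set of positive measure, then $\wt x=c\,x(\cdot-b)$ for some real $b,c$.
\end{lem}

The next lemma is the main step in the proof of Theorem \ref{thm: average}. A critical point of the phase produces a square-root concentration in the distribution of the phase. The lemma says that regular points cannot imitate this, however slowly the signal decays.

\begin{lem}\label{lem: detect}
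Let $1\leq p<\infty$, and let $u\not\equiv0$ be entire, with $|u|^p$ integrable on every horizontal strip of finite height. Let $m$ be real analytic on an open interval $I$, with $m''$ nowhere zero. Where $u\neq0$, set
\[
V(t,\eta)=\arg u(t+i\eta)-m(\eta),\qquad E_r=\{\dist(V,\pi\Z)<r\}.
\]
Suppose that, for some compact interval $J\subset I$,
\begin{equation}\label{eqn: concentration}
\limsup_{r\to0}\ r^{-1/2}\iint_{E_r\cap(\R\times J)}|u|^p\,dt\,d\eta>0.
\end{equation}
Then for every $\eta$ in some open subinterval of $I$, there is a $t$ at which $u\neq0$, $V\in\pi\Z$, $V_t=0$, and $V_{tt}\neq0$.
\end{lem}

Some signals, such as Gaussians, have no phase branches. We treat them with the last two lemmas. The first is in the spirit of Newman's work on Fourier transforms with only real zeros \cite{newman} (see also \cite{kikim}), and we include a direct proof.

\begin{lem}\label{lem: realzeros}
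Let $x\neq0$ be a real finite measure. If $u(\cdot,\sigma)$ has no nonreal zeros for any $\sigma>0$, then $\widehat x$ extends to an entire function.
\end{lem}

The second quantifies the pulse broadening known in optics as group delay dispersion.

\begin{lem}\label{lem: expansion}
Let $1\leq p<\infty$, and let $x$ be a finite complex measure such that $\widehat x=e^{A+i\theta}$ near $\xi$, with $A,\theta$ real and smooth. Then, as $s\to\infty$,
\begin{equation}\label{eqn: expansion}
\frac{\|g_{s,\xi}\star x\|_p^p}{s\|w\|_p^p\,e^{pA(\xi)}}=1+\sum_{n=1}^4\frac{c_n}{s^n}+\frac{2-p}{4}\,\frac{\theta''(\xi)^2}{s^4}+O(s^{-5}),
\end{equation}
where $c_1,\dots,c_4$ depend only on $p$ and on $A'(\xi),\dots,A^{(4)}(\xi)$.
\end{lem}

\section{The Proof of Theorem \ref{thm: average}}

We begin with a standard narrow-band construction, which shows that no choice of filters can work when $p$ is even.

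\begin{example}
Let $p$ be even. Let $f\neq0$ be a Schwartz function such that $\widehat f$ is even, nonnegative, and supported in $(-1/p,1/p)$. Set $x_\alpha(t)=f(t)\cos(t+\alpha)$. Then $\|g\star x_\alpha\|_p$ is independent of $\alpha$ for every $g\in L^1$, but $x_0\not\sim x_{\pi/2}$.
\end{example}

\begin{proof}
We have $g\star x_\alpha=e^{i\alpha}f_++e^{-i\alpha}f_-$, where the spectrum of $f_\pm$ lies at distance less than $1/p$ from $\pm1$. When $|g\star x_\alpha|^p$ is expanded, the coefficient of $e^{ik\alpha}$ has spectrum in $(k-1,k+1)$. Its integral therefore vanishes unless $k=0$. On the other hand, $|f(t)|<f(0)$ for $t\neq0$, so $\|x_{\pi/2}\|_\infty<\|x_0\|_\infty$.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm: average}]
Assume that $p$ is not even. Let $\nu_{\eta,\sigma}$ be the finite measure on $\R/\pi\Z$ obtained by pushing $|u(t+i\eta,\sigma)|^p\,dt$ forward under $t\mapsto\Theta(t,\eta,\sigma)$. Since $x$ is real, $h_{s,\xi,\varphi}\star x=\re(e^{i\varphi}g_{s,\xi}\star x)$. Hence, by \eqref{eqn: heat}, the measurements determine
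\[
\int|\cos(\vartheta+\varphi)|^p\,d\nu_{\eta,\sigma}(\vartheta)\quad\text{for all }\varphi.
\]
The Fourier coefficients of $|\cos|^p$ on $\R/\pi\Z$ are
\[
\frac{\Gamma(p+1)}{2^p\,\Gamma(1+\frac p2+k)\,\Gamma(1+\frac p2-k)},\qquad k\in\Z,
\]
and none of them is zero. Therefore,
\begin{equation}\label{eqn: samephase}
\nu_{\eta,\sigma}=\wt\nu_{\eta,\sigma}\quad\text{for all }\eta,\sigma.
\end{equation}
Comparing total masses gives
\begin{equation}\label{eqn: samemass}
\|g_{s,\xi}\star x\|_p=\|g_{s,\xi}\star\wt x\|_p\quad\text{for all }s,\xi.
\end{equation}
In particular, we may assume that both signals are nonzero.

If neither $u$ nor $\wt u$ ever has a nonreal zero, then both Fourier transforms are entire by Lemma \ref{lem: realzeros}. In this case, we conclude from \eqref{eqn: samemass} and Theorem \ref{thm: modulus}(a), which is proved independently below. By symmetry, we may now assume that $u(z_0,\sigma_0)=0$ for some $\sigma_0$ and some $z_0$ with imaginary part $\eta_0\neq0$.

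We claim that $\Theta$ has a branch. Fix $\sigma=\sigma_0$. The function $u/u'$ has a simple zero at $z_0$, so it is conformal there and is real on an analytic arc through $z_0$. At the other points of this arc near $z_0$, we have $\Theta_t=0$ and $|\nabla\Theta_t|=|(u'/u)'|\neq0$. The vector $(-\Theta_{t\eta},\Theta_{tt})$ is tangent to the arc. Thus $\Theta_{tt}\neq0$ somewhere on the arc, unless the arc is horizontal.

If it were horizontal, then a constant multiple of $u$ would be real on a segment, and hence on all of $\R+i\eta_0$. Since $u$ is also real on $\R$, two Schwarz reflections would give $u(z+2i\eta_0)=c\,u(z)$ for a constant $c$. Taking Fourier transforms along $\R$ yields $(e^{-2\eta_0\omega}-c)\,\widehat x(\omega)=0$ for all $\omega$. As $\widehat x$ is continuous, this forces $x=0$, a contradiction. The claim follows.

Let $T$ be a branch of $\Theta$ over a rectangle $I\times I'$, and let $m$ be its height. Fix $\sigma\in I'$ and a compact interval $J\subset I$ of positive length. Uniformly for $\eta\in J$ and $t$ near $T(\eta,\sigma)$, we have $|u|\geq c>0$ and $|\Theta-m|\leq C|t-T|^2$. Consequently, for small $r$,
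\[
\int_J\nu_{\eta,\sigma}\big(\{\vartheta:\dist(\vartheta-m(\eta,\sigma),\pi\Z)<r\}\big)\,d\eta\geq c'\sqrt r
\]
with $c'>0$. By \eqref{eqn: samephase}, the same is true of $\wt\nu$. This gives \eqref{eqn: concentration} for $\wt u(\cdot,\sigma)$ and $m(\cdot,\sigma)$. Moreover, $m_{\eta\eta}\neq0$ by Lemma \ref{lem: motion}.

Fix a countable family of branches covering the nondegenerate critical points of $\wt\Theta$. By Lemma \ref{lem: detect}, for every $\sigma\in I'$ there is an interval of values of $\eta$ at each of which $m(\eta,\sigma)$ agrees modulo $\pi$ with the height of a branch in this family. By Fubini's theorem and countability, one branch does so on a set of positive planar measure. Lemma \ref{lem: rigid}(b) now gives $\wt x=c\,x(\cdot-b)$ with $c$ real, and \eqref{eqn: samemass} gives $c=\pm1$.
\end{proof}

\section{The Proof of Theorem \ref{thm: max}}

\begin{proof}
The zero function has no peak values, so we assume that both signals are nonzero. By \eqref{eqn: heat}, a common peak value corresponds to a common critical value of $t\mapsto\Lambda$ and $t\mapsto\wt\Lambda$. Call $x$ a \emph{tone} if $x(t)=ce^{i\omega t}$ with $\omega$ real.

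Suppose that $x$ is not a tone, and fix $\sigma$. Then $(u'/u)'\not\equiv0$. Indeed, otherwise $u=ce^{\lambda z}$, and polynomial growth on $\R$ would make $\lambda$ imaginary. Away from the countably many zeros of $u$ and of $(u'/u)'$, the set $\{\Lambda_t=0\}$ is a smooth curve. The points of this curve where $\Lambda_{tt}=0$ are the critical points of the coordinate $\eta$ along it. By Sard's theorem, the degenerate critical points of $t\mapsto\Lambda$ thus occur only for a null set of $\eta$.

The set of $(\eta,\sigma)$ admitting such a point is a countable union of compact sets, so it is null by Fubini's theorem. Outside of it, every critical value is the height of one of countably many branches. If neither signal is a tone, the result now follows from Lemma \ref{lem: rigid}(a).

For a tone, the only critical value is $\log|c|-\omega\eta-\sigma\omega^2/2$. This is affine in $\eta$, so by Lemma \ref{lem: motion} and analyticity it meets the height of any branch only on a null set. If the critical values of two tones agree on a set of positive measure, then the tones have the same $|c|$ and $\omega$, and so are equivalent.

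Finally, for the classes listed in the theorem, $|g_{s,\xi}\star x|$ either vanishes at infinity or is periodic. Its supremum is therefore attained, and is a peak value unless $x=0$.
\end{proof}

\section{The Proof of Theorem \ref{thm: modulus}}

\begin{proof}[The Proof of Part (a)]
If one signal vanishes, so does the other. Otherwise, there is an interval on which $\widehat x=e^{A+i\theta}$ and $\widehat{\wt x}=e^{\wt A+i\wt\theta}$ with real-analytic exponents. The leading term in Lemma \ref{lem: expansion} gives $A=\wt A$ there. Hence the two signals have the same $c_1,\dots,c_4$. Since $p\neq2$, it follows that $(\theta'')^2=(\wt\theta'')^2$. By analyticity, $\wt\theta(\omega)=\pm\theta(\omega)-b\omega+\gamma$ with a fixed sign and constants $b,\gamma$. Thus $\widehat{\wt x}$ equals $e^{i(\gamma-b\omega)}\widehat x$ or $e^{i(\gamma-b\omega)}\overline{\widehat x}$ on the interval, and therefore on $\R$.
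\end{proof}

\begin{proof}[The Proof of Part (b)]
For large $s$, the function $F(s)=\|g_{s,\xi}\star x\|_p^p$ is affine with slope $|\widehat x(\xi)|^p$. Hence $|\widehat x|=|\widehat{\wt x}|$, and the signals have the same autocorrelation. We may assume that they are nonzero. Titchmarsh's theorem states that the convex hulls of compact supports add under convolution. After translations, both supports therefore have convex hull $[-D/2,D/2]$, for the same $D>0$.

Fix $\xi$ such that $B=\widehat x(\xi)\neq0$, and set
\[
P_\xi(a)=\int_{-D/2}^{-D/2+a}e^{-i\xi v}x(v)\,dv,\qquad S_\xi(a)=\int_{D/2-a}^{D/2}e^{-i\xi v}x(v)\,dv.
\]
For $s\geq D$, the function $F$ coincides with
\[
F_*(s)=(s-D)|B|^p+\int_0^D\big(|P_\xi(a)|^p+|S_\xi(a)|^p\big)\,da.
\]
For $s=D-r$ with $0<r<D$, split the integral defining $F$ according to whether the window contains the left endpoint, the right endpoint, or neither. Using $P_\xi(a)+S_\xi(D-a)=B$, we obtain
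\begin{equation}\label{eqn: corner}
(F-F_*)(D-r)=\int_0^r\big(|B-P-S|^p-|B-P|^p-|B-S|^p+|B|^p\big)\,da,
\end{equation}
where $P=P_\xi(a)$ and $S=S_\xi(r-a)$. The left-hand side is determined by the measurements.

The integrand is a mixed second difference of $|\cdot|^p$, which is smooth near $B$. As $r\to0$, it equals
\[
\tfrac p2|B|^{p-2}\big(p\re(P\overline S)+(p-2)\re(PS\,\overline B/B)\big)+o(|PS|).
\]
The sign assumption gives $P_\xi(a)=P_0(a)(e^{i\xi D/2}+o(1))$ and $S_\xi(a)=S_0(a)(e^{-i\xi D/2}+o(1))$ as $a\to0$. It also shows that $P_0(a)$ and $S_0(a)$ are nonzero, each with a fixed sign, for small $a>0$. With $K(r)=\int_0^rP_0(a)S_0(r-a)\,da\neq0$, the quantity \eqref{eqn: corner} is therefore
\[
\tfrac p2|B|^{p-2}K(r)\big(G(\xi)+o(1)\big),
\]
where
\[
G(\xi)=p\cos(D\xi)+\frac{p-2}{2}\Big(R(\xi)+\frac1{R(\xi)}\Big),\qquad R(\xi)=\frac{\widehat x(\xi)}{\widehat x(-\xi)}.
\]

Choose $r\to0$ along a sequence on which $(K,\wt K)/|(K,\wt K)|$ converges to a unit vector $(c,\wt c)$. Then $cG=\wt c\,\wt G$ at real points where $\widehat x\neq0$, and hence as meromorphic functions. The sign assumption also gives
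\[
\log|\widehat x(\pm i\lambda)|=\lambda D/2+o(\lambda)\quad\text{as }\lambda\to+\infty.
\]
Thus $|R(i\lambda)|^{\pm1}=e^{o(\lambda)}$, and $G(i\lambda)/\cosh(D\lambda)\to p$. The same holds for $\wt G$, so $c=\wt c\neq0$.

Since $p\neq2$, we obtain $R+1/R=\wt R+1/\wt R$, so that $\wt R=R$ or $\wt R=1/R$. Multiplying by $|\widehat x|^2=|\widehat{\wt x}|^2$ gives $\widehat{\wt x}(\xi)^2=\widehat x(\pm\xi)^2$. These functions are entire, so $x\sim\wt x$.
\end{proof}

\section{The Proofs of Theorems \ref{thm: hybrid}, \ref{thm: finite}, and \ref{thm: images}}

\begin{proof}[The Proof of Theorem \ref{thm: hybrid}]
Let $x_\ell=|\psi_\ell\star y|$. By Theorem \ref{thm: modulus}, $x_\ell\sim\wt x_\ell$ for infinitely many $\ell$. Since $x_\ell=0$ only when $y=0$, we may assume that $y,\wt y\neq0$. Translate them so that the convex hulls of their supports are centered at the origin. By Titchmarsh's theorem, the same is then true of $x_\ell$ and $\wt x_\ell$. These functions are nonnegative, so $\wt x_\ell(t)=x_\ell(\pm t)$.

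Because $\psi$ is even or odd, reflecting $y$ reflects every $x_\ell$. We may thus assume that $\wt x_\ell=x_\ell$ for infinitely many $\ell$, that is,
\[
\big(\psi_\ell\star(y+\wt y)\big)\big(\psi_\ell\star(y-\wt y)\big)=0.
\]
Every compactly supported $f\neq0$ has a first nonzero moment, of some order $j$. By Taylor's formula, $2^{\ell(j+1)}(\psi_\ell\star f)(2^\ell t)$ tends to a nonzero multiple of $\psi^{(j)}(t)$ as $\ell\to\infty$.

If both $y+\wt y$ and $y-\wt y$ were nonzero, we would get $\psi^{(j)}\psi^{(k)}\equiv0$ for some $j\leq k$. Then $\psi^{(j)}$ would vanish on the nonempty open set where $\psi^{(k)}\neq0$. Differentiating $k-j$ times gives a contradiction.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm: finite}]
Globally subanalytic sets form an o-minimal structure, so they have the following properties \cite[Ch.~4]{vdd}. They are closed under projections, which do not increase dimension. The set of parameters over which the fiber has a given dimension is globally subanalytic. The dimension of a set is at most that of its base plus the largest fiber dimension. Finally, such a subset of $\R^n$ is null exactly when its dimension is less than $n$.

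Fix an integer $M$, and restrict $|\beta|,|\wt\beta|,|\xi|,s,1/s$ to be at most $M$. Let $Y$ be the set of $(\beta,\wt\beta,s,\xi)$ for which the two responses have a common peak value attained in $[-M,M]$. This set is globally subanalytic. So is the set $Y_1$ of pairs $(\beta,\wt\beta)$ whose fiber in $Y$ has dimension at most one. By Theorem \ref{thm: max}, $Y_1$ contains every inequivalent pair in the given range.

Let $n=2N+1$. Consider the tuples $(\beta,\wt\beta,s_1,\xi_1,\dots,s_n,\xi_n)$ such that $(\beta,\wt\beta)\in Y_1$ and $(\beta,\wt\beta,s_j,\xi_j)\in Y$ for all $j$. They form a set of dimension at most $2N+n<2n$, so its projection to the filter parameters is null. Any choice of filters that fails to separate an inequivalent pair lies in this projection for some $M$.
\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm: images}]
We may assume that $d\geq2$. Given a line $\mathcal L\subset\R^d$, choose orthonormal coordinates $t=(t_1,t')$ in which $\mathcal L=\{(\omega,\xi'):\omega\in\R\}$. Let $x_{\mathcal L}$ be the image of $e^{-i\xi'\cdot t'}x$ under $t\mapsto t_1$. Its Fourier transform is the restriction of $\widehat x$ to $\mathcal L$. Take $\Sigma=\operatorname{diag}(s^2,S^2,\dots,S^2)$ and $\xi=(\xi_1,\xi')$. By Minkowski's inequality and dominated convergence,
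\[
|g\star x|(t_1,St')\longrightarrow e^{-|t'|^2/2}\,|g_{s,\xi_1}\star x_{\mathcal L}|(t_1)
\]
in $L^p(\R^d)$ as $S\to\infty$. Theorem \ref{thm: max} or Theorem \ref{thm: modulus}(a) now gives $x_{\mathcal L}\sim\wt x_{\mathcal L}$ for every $\mathcal L$.

In particular, $|\widehat x|=|\widehat{\wt x}|$. On $\Omega=\{\widehat x\neq0\}$, define the continuous unimodular functions $\alpha_1=\widehat{\wt x}/\widehat x$ and $\alpha_2=\widehat{\wt x}/\overline{\widehat x}$. Call a function $e^{i(b\cdot\omega+\gamma)}$, with $b,\gamma$ real, a \emph{wave}. On the intersection of $\Omega$ with any line, one of the $\alpha_j$ is a wave. We must show that one of them is a wave on all of $\Omega$.

Let $C_j$ be the set of pairs of distinct points of $\Omega$ such that $\alpha_j$ is a wave along the line through them. Uniform convergence of waves on an interval forces their parameters to converge, so $C_j$ is relatively closed. The interiors of $C_1$ and $C_2$ therefore have dense union.

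Let $(\omega,\omega')$ be interior to $C_j$. Near each of these two points, a continuous argument of $\alpha_j$ is affine along an open set of directions. Its distributional Hessian vanishes, so $\alpha_j$ is locally a wave. The two local waves agree on an open family of joining lines, and hence coincide.

Let $U_j$ be the open set on which $\alpha_j$ is locally a wave, and let $\chi_j(\omega)$ be the local wave at $\omega\in U_j$. The map $\chi_j$ is locally constant. We have shown that for a dense set of pairs in $\Omega\times\Omega$, there is a $j$ such that $\omega,\omega'\in U_j$ and $\chi_j(\omega)=\chi_j(\omega')$.

If $U_1$ misses a ball in $\Omega$, then $\chi_2$ is defined and constant on a smaller ball. Pairs with their first point in that ball show that $\alpha_2$ equals one fixed wave on a dense subset of $\Omega$, and thus on $\Omega$. The same argument applies with the indices exchanged.

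Otherwise, $U=U_1\cap U_2$ is dense. By local constancy, every pair of points of $U$ agrees in $\chi_1$ or in $\chi_2$. If $\chi_1(\omega)\neq\chi_1(\omega')$ for some pair, then every point of $U$ differs in $\chi_1$ from one of these two points. It therefore shares their common value of $\chi_2$. Thus one of the $\chi_j$ is constant on $U$, and continuity completes the proof.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{sec: aux}

\begin{proof}[The Proof of Lemma \ref{lem: motion}]
Since $H_t=0$ on the branch, we have $m_\eta=H_\eta$ and $m_\sigma=H_\sigma$ there. Hence \eqref{eqn: logheat} gives $a=H_{tt}\neq0$. Differentiating $H_t=0$ along the branch gives $H_{t\eta}=-aT_\eta$. Since $H$ is harmonic,
\[
m_{\eta\eta}=H_{\eta\eta}+H_{t\eta}T_\eta=-a-aT_\eta^2.\qedhere
\]
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem: rigid}]
In case (b), add a multiple of $\pi$ to $\wt\Theta$ so that the heights are equal on a set of positive measure. In both cases, analyticity then gives $m=\wt m$ on a rectangle. Fix $\sigma$ in its range. Lemma \ref{lem: motion} shows that $\wt T_\eta^2=T_\eta^2$, so $\wt T=b\pm T$ for a constant $b$ and a fixed sign.

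Along the curve $t=\wt T(\eta,\sigma)$, the harmonic functions $\wt H(t,\eta)$ and $H(\pm(t-b),\eta)$ have the same value $m$ and the same gradient $(0,m_\eta)$. The complex derivative of their difference is holomorphic and vanishes on this curve. They therefore agree near it.

In case (a), $|\wt u(z)|$ equals $|u(z-b)|$ or $|u(b-\bar z)|$ on an open set. Hence $\wt u(z)$ is a unimodular multiple of $u(z-b)$ or of $\overline{u(b-\bar z)}$, and $x\sim\wt x$.

In case (b), the minus sign would make the entire function $\wt u(z)\,\overline{u(b-\bar z)}$ real and nonzero on an open set. It would then be a nonzero constant, although it tends to zero along $\R$. So the plus sign holds, and $\wt u(z)/u(z-b)$ is real on an open set. It is therefore a real constant.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem: detect}]
Shrinking $I$ around $J$, we may assume that $I$ is bounded, that $m',m'',m'''$ are bounded, and that $|m''|\geq4c>0$. Below, $0<r<1$, the symbol $\partial$ denotes either $\partial_t$ or $\partial_\eta$, and constants $C$ depend only on $p$ and $m$. Almost every horizontal or vertical line avoids the zeros of $u$, and on such a line $V$ has an analytic real-valued lift.

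\emph{Step 1: an integrable weight.} Let
\[
W=|u|^p\big(1+|u'/u|^2+|u''/u|+|u'''/u|\big).
\]
We claim that $W$ is integrable on $\R\times I$. Cauchy's estimates bound $|u^{(j)}(z)|^p$ by a constant times the integral of $|u|^p$ over the unit disc centered at $z$. Thus all derivatives of $u$ are in $L^p$ on strips, and H\"older's inequality handles the last two terms. Next, $|u|^p$ is subharmonic, and $\Delta|u|^p=p^2|u|^p|u'/u|^2$ away from the zeros. Test this against nonnegative cutoffs that equal one on $[-M,M]\times I$, are supported in a fixed strip, and have uniformly bounded Laplacians. Letting $M\to\infty$ proves the claim.

Let $\kappa\geq0$ be smooth and bounded, with bounded gradient, and supported in $\R\times J'$ for some compact $J'\subset I$. Put $\|\kappa\|_W=\iint(\kappa+|\nabla\kappa|)W$. We will prove
\begin{align}
\iint_{E_r}\kappa|u|^p|\nabla V|^2&\leq Cr\|\kappa\|_W,\label{eqn: regular}\\
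\iint_{E_r}\kappa|u|^p&\leq C\sqrt r\,\|\kappa\|_W.\label{eqn: uniform}
\end{align}
By truncating in $t$, it suffices to treat compactly supported $\kappa$.

\emph{Step 2: the proof of \eqref{eqn: regular}.} Let $f$ be the $\pi$-periodic Lipschitz function with $f(0)=0$ and $f'=1_{\{\dist(\cdot,\pi\Z)<r\}}-2r/\pi$. Then $|f|\leq r$. Integrating by parts along a line in the direction of $\partial$ gives
\[
\int_{E_r}\kappa|u|^p(\partial V)^2=\frac{2r}\pi\int\kappa|u|^p(\partial V)^2-\int f(V)\,\partial\big(\kappa|u|^p\partial V\big).
\]
We have
\[
|\partial V|\leq C+|u'/u|,\qquad|\partial^2V|\leq C+|u'/u|^2+|u''/u|,\qquad\big|\partial|u|^p\big|\leq p|u|^p|u'/u|.
\]
The right-hand side is thus at most $Cr\int(\kappa+|\nabla\kappa|)W$. Integrating over the lines and adding the two directions proves \eqref{eqn: regular}.

\emph{Step 3: the proof of \eqref{eqn: uniform}.} We use a weighted form of the classical sublevel estimate (see \cite{ccw}). On a line, suppose that $\rho\geq0$ is $C^1$ and compactly supported, and that $|\partial^2V|\geq c$ wherever $\rho>0$. Then
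\begin{equation}\label{eqn: sublevel}
\int_{E_r}\rho\leq6\sqrt{r/c}\int\big(|\partial\rho|+\rho|\partial V|\big).
\end{equation}
To see this, let $Q$ be a component of $\{\rho>\lambda\}$, with $\lambda>0$. The part of $Q$ where $|\partial V|\leq\sqrt{cr}$ has length at most $2\sqrt{r/c}$. On each of the at most two remaining intervals, any set $\{|V-j\pi|<r\}$ has length at most $2\sqrt{r/c}$. Hence each such set meets $Q$ in length at most $6\sqrt{r/c}$, and at most $2+\int_Q|\partial V|$ integers $j$ occur. Now sum over $Q$ and integrate in $\lambda$. The number of components integrates to $\frac12\int|\partial\rho|$, which gives \eqref{eqn: sublevel}.

The part of the integral in \eqref{eqn: uniform} where $|\nabla V|\geq1$ is controlled by \eqref{eqn: regular}. Since $V_{tt}+V_{\eta\eta}=-m''$, at each remaining point we have $|\partial^2V|\geq2c$ for one of the two choices of $\partial$. For each choice, set
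\[
\rho=\kappa|u|^p\,\chi_1(|\nabla V|^2)\,\chi_2(\partial^2V).
\]
Here $\chi_1,\chi_2$ are smooth with values in $[0,1]$. The first equals one on $[0,1]$ and zero on $[2,\infty)$. The second vanishes on $[-c,c]$ and equals one outside $(-2c,2c)$.

Where $|\nabla V|^2\leq2$, we have $|u'/u|\leq C$. There, the identities
\[
(\log u)''=\frac{u''}u-\Big(\frac{u'}u\Big)^2,\qquad(\log u)'''=\frac{u'''}u-3\frac{u'}u\frac{u''}u+2\Big(\frac{u'}u\Big)^3
\]
bound all second and third derivatives of $V$ by $C(1+|u''/u|+|u'''/u|)$. Hence $|\partial\rho|+\rho|\partial V|\leq C(\kappa+|\nabla\kappa|)W$. Applying \eqref{eqn: sublevel} on almost every line proves \eqref{eqn: uniform}.

\emph{Step 4: finding the critical points.} Let $Z$ be the set of points of $\R\times I$ where $u\neq0$, $V\in\pi\Z$, and $\nabla V=0$. Since $|\nabla V|\to\infty$ at the zeros of $u$, this set is closed in $\R\times I$.

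Suppose that $Z$ has no accumulation point there, and let $\varepsilon>0$. We can choose $M$ and $\kappa$ so that $\|\kappa\|_W<\varepsilon$, while $\kappa\geq1$ on $\{|t|\geq M\}\times J$ and near the finitely many points of $Z\cap([-M,M]\times J)$. Indeed, the tails contribute little because $W$ is integrable. A bump of radius $\delta$ around a point of $Z$ contributes $O(\delta)$, because $W$ is bounded near that point.

By \eqref{eqn: uniform}, the set $\{\kappa\geq1\}$ contributes at most $C\varepsilon\sqrt r$ to the integral in \eqref{eqn: concentration}. The rest of $\R\times J$ has compact closure disjoint from $Z$, so $|\nabla V|+|\sin V|$ is bounded below on it. For small $r$, $|\nabla V|$ is therefore bounded below on its intersection with $E_r$. By \eqref{eqn: regular}, applied with a cutoff equal to one on $\R\times J$, this part contributes $O(r)$. The upper limit in \eqref{eqn: concentration} is thus at most $C\varepsilon$ for every $\varepsilon$, a contradiction.

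So $Z$ accumulates at one of its points. Choose $\partial$ such that $\partial^2V\neq0$ at this point. Nearby, $Z$ is contained in the regular analytic curve $\{\partial V=0\}$. The analytic function $|\nabla V|^2+\sin^2V$ has accumulating zeros on this curve, so $Z$ contains an arc of it.

This arc is not horizontal. Otherwise, $u'/u=m'(\eta)$ would be constant along it, and $u$ would be an exponential, contrary to the integrability assumption. Some subarc is therefore a graph $t=T(\eta)$. Differentiating $\nabla V=0$ along it gives $V_{t\eta}=-T'V_{tt}$ and $V_{\eta\eta}=(T')^2V_{tt}$. Hence $(1+(T')^2)V_{tt}=-m''\neq0$, as required.
\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem: realzeros}]
The functions
\[
X_\sigma(\zeta)=\int e^{-v^2/2\sigma-i\zeta v}\,dx(v)=\sqrt{2\pi\sigma}\,e^{-\sigma\zeta^2/2}\,u(-i\sigma\zeta,\sigma)
\]
are entire of order at most two, and converge to $\widehat x$ uniformly on $\R$ as $\sigma\to\infty$. Their zeros, listed with multiplicity, have the form $ia_j$ with $a_j=a_j(\sigma)$ real. Since $x$ is real, $|X_\sigma|$ is even on $\R$. Hadamard's factorization theorem therefore gives
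\[
-\frac{d^2}{dr^2}\log|X_\sigma(\sqrt r)|^2=\sum_j\frac1{(r+a_j^2)^2},\qquad r>0.
\]
Choose a compact interval $J\subset(0,\infty)$ of positive length on which $\widehat x\neq0$. For large $\sigma$, the functions $\log|X_\sigma|$ are uniformly bounded on $J$. Taking a fixed second difference in $r$ shows that $\sum_j(1+a_j^2)^{-2}$ is bounded uniformly for large $\sigma$.

Let $E(z)=(1-z)e^{z+z^2/2+z^3/3}$, so that $\log|E(z)|\leq C|z|^4$, and set
\[
\Pi_\sigma(\zeta)=\prod_{|a_j|\leq1}(\zeta-ia_j)\prod_{|a_j|>1}E\Big(\frac{\zeta}{ia_j}\Big).
\]
The first product is monic, with bounded degree and bounded roots. The second is locally uniformly bounded and equals one at the origin. By Montel's theorem, $\Pi_\sigma$ converges locally uniformly to an entire function $\Pi\not\equiv0$ along a sequence $\sigma\to\infty$. By Hurwitz's theorem, $\Pi$ has no zeros on $J$.

Hadamard's theorem also gives $X_\sigma=e^{q_\sigma}\Pi_\sigma$, where $q_\sigma$ is a polynomial of degree at most three. Thus $e^{q_\sigma}$ converges uniformly on $J$ to the nonvanishing function $\widehat x/\Pi$. After adding multiples of $2\pi i$, the $q_\sigma$ converge uniformly on $J$, and hence coefficientwise, to a polynomial $q$. It follows that $\widehat x=e^q\,\Pi$ on all of $\R$.
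\end{proof}

\begin{proof}[The Proof of Lemma \ref{lem: expansion}]
After modulating $x$ and multiplying it by a constant, we may assume that $\xi=0$ and $\widehat x(0)=1$. Let $\chi$ be a smooth cutoff with small support that equals one near the origin. Every Schwartz seminorm of $(1-\chi)\widehat{g_{s,0}}$ decays faster than any power of $s$. Replacing $\widehat x$ by $\chi\widehat x$ therefore does not affect the expansion, and we may assume that $x$ is a Schwartz function.

Let $\mu_n=i^n\widehat x^{(n)}(0)$ be the moments of $x$. Taylor's formula gives
\[
g_{s,0}\star x(st)=w(t)(1+R(t))+O(s^{-5}),\qquad R=\sum_{n=1}^4\frac{(-1)^n\mu_n}{n!\,s^n}\,\frac{w^{(n)}}w,
\]
with the error measured in $L^p(dt)$. For all complex $R$, the function $|1+R|^p$ differs from its fourth-order Taylor polynomial in $(R,\overline R)$ by at most $C(|R|^5+|R|^{5+p})$. Each $w^{(n)}/w$ is a polynomial, so we may integrate this bound against $w^p$.

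The left-hand side of \eqref{eqn: expansion} thus equals $1+\sum_{n=1}^4b_ns^{-n}+O(s^{-5})$. Here $b_n$ is a polynomial in the numbers $A^{(j)}(0)$ and $\theta^{(j)}(0)$, $1\leq j\leq4$, with coefficients depending only on $p$. It is homogeneous of weight $n$ when a $j$-th derivative is given weight $j$.

These eight numbers can be prescribed arbitrarily, so the symmetries of the norm give polynomial identities. Translation invariance shows that $b_n$ does not involve $\theta'(0)$. Invariance under $x(t)\mapsto\overline{x(-t)}$ shows that $b_n$ is unchanged by $\theta\mapsto-\theta$. The only remaining monomial of weight at most four that involves $\theta$ is $\theta''(0)^2$.

To find its coefficient, take $\widehat x(\omega)=e^{-(1+i\gamma)\omega^2/2}$ with $\gamma$ real. Setting $\zeta=s^2+1+i\gamma$, we have $g_{s,0}\star x(t)=s\,\zeta^{-1/2}e^{-t^2/2\zeta}$, and so
\[
\|g_{s,0}\star x\|_p^p=s^p\,|\zeta|^{1-p/2}\sqrt{\frac{2\pi}{p(s^2+1)}}.
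\]
The ratio of this quantity to its value at $\gamma=0$ is
\[
\Big(1+\frac{\gamma^2}{(s^2+1)^2}\Big)^{(2-p)/4}=1+\frac{2-p}4\,\frac{\gamma^2}{s^4}+O(s^{-6}).
\]
Since $A$ is independent of $\gamma$ and $\theta''=-\gamma$, the coefficient is $(2-p)/4$.
\end{proof}

\section{Signal Synthesis}\label{sec: synthesis}

The proof of Theorem \ref{thm: max} gives an explicit way to undo max pooling. Suppose that on some rectangle of parameters the maximum is attained along one branch. By \eqref{eqn: heat}, the height of this branch is
\[
m(\eta,\sigma)=\log\|g_{\sqrt\sigma,-\eta/\sigma}\star x\|_\infty+\frac{\eta^2}{2\sigma}-\frac12\log(2\pi\sigma).
\]
Fix $\sigma$. From \eqref{eqn: motion} and the identity $u'/u=-im_\eta$ on the branch, we obtain
\[
T_\eta^2=-1-\frac{m_{\eta\eta}}{2m_\sigma+m_\eta^2},\qquad u(T+i\eta,\sigma)=\exp\Big(m-i\int m_\eta T_\eta\,d\eta\Big).
\]
The choice of an analytic square root and the two constants of integration correspond to reflection, translation, and global phase. The values of $u$ on this curve determine $x$ by analytic continuation and deconvolution. These last two steps are ill-conditioned, so the formula is an exact inversion rather than a stable algorithm.

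As an illustration, let $\widehat x(\omega)=e^{-(1+i\gamma)\omega^2/2}$. These signals share the same Fourier modulus, so no $L^2$ norm of a filter response detects $\gamma$. With $\tau=\sigma+1$, a direct computation gives
\[
m=\frac{\eta^2}{2\tau}-\frac14\log(\tau^2+\gamma^2).
\]
The formula above returns $T_\eta^2=\gamma^2/\tau^2$. This agrees with the true peak location $T=-\gamma\eta/\tau$ and recovers $\gamma$ up to its sign, which is the reflection ambiguity.

\end{document}
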